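# The Memory Cost of Language Metrics in Regular Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline algorithms for Regular Decision Processes (RDPs) decide whether to merge two states by comparing their distributions over future traces. Deb et al. [13] proposed two tools for this test: a language metric, which saves samples, and Count-Min-Sketch, which saves memory. Their analysis does not allow the two to be used together. We ask how much memory a language metric inherently requires, and we answer for every family of languages, provided that the distinguishability $\mu$ is small. With $B$ bits of memory, the optimal number of samples in one pass is $\widetilde\Theta((1+\gamma^2/B)/\mu^2)$, where $\gamma$ is the factorization norm of the family's membership matrix. A linear sketch attains this rate. The lower bound holds for arbitrary algorithms and extends to several passes. We also compute $\gamma$ along the language hierarchy of [13]. For the prefix distance we obtain a polynomial-time learner whose memory is logarithmic in $1/\mu$, whereas that of Count-Min-Sketch is linear.

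## 1 Introduction

In a Regular Decision Process [8], the past influences the future through the state of a hidden finite automaton. An offline learner can reconstruct this automaton by repeatedly testing whether two candidate states generate the same distribution over suffixes [10]. This test determines most of the learner's cost.

Deb et al. [13, 14] improve the test in two ways. They compare the probabilities of a family $\mathcal X$ of languages, which can separate states that look almost identical on individual prefixes. Separately, they compress the prefix counts with Count-Min-Sketch (CMS). They observe that their CMS analysis fails for language metrics, because a trace can belong to many languages. The language test therefore needs either one counter per language or access to the stored suffixes.

This could be a weakness of CMS, or it could be a real obstruction. In this work we ask: *which language metrics can be tested in small memory, and at what cost in samples?* Overlap between languages turns out not to be the deciding quantity. The cost is governed by one matrix norm of the family, and some families used in [13] admit essentially no compression.

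**Example 1 (Flag corridor).** Fix $j,w\ge2$. An agent is carried through $jw$ cells, divided into $j$ consecutive zones of $w$ cells. In cell $t$ it observes either $t$ (flag up, $\chi_t=1$) or $0$ (flag down, $\chi_t=-1$). Its two actions have no effect, and all rewards are zero. In the RDP $\mathbf R_0$ the flags are independent fair coins. The RDP $\mathbf R_z$ has one hidden cell $z_a$ in each zone $a$. It differs from $\mathbf R_0$ only in that the flag at $z_j$ is up with probability
$$\tfrac12\left(1+\epsilon\,\chi_{z_1}\cdots\chi_{z_{j-1}}\right).$$
One bit of state suffices to generate this process. For fixed $j$, counting the $w^j$ patterns "flags $z_1,\dots,z_j$ are up" tells $\mathbf R_0$ from every $\mathbf R_z$ with $O(\epsilon^{-2}\log w)$ episodes. We will see that, for small $\epsilon$, every one-pass learner with this sample size needs about $w^j$ bits.

**Contributions.** We associate with each family $\mathcal X$ its factorization norm $\gamma(\mathcal X)$, and we give a linear sketch whose sample size decreases as $\gamma^2/B$ (Theorem 1). We then extract from the dual of this norm a hard instance for *every* family, which shows that no algorithm does better when $\mu$ is small (Theorem 2). Together these determine the one-pass trade-off at all memory sizes above a polylogarithmic minimum (Corollary 3). Finally, we insert the sketches into the RDP learner (Theorem 5), evaluate $\gamma$ on the language hierarchy (Theorem 6), and give a lower bound for learning RDPs with two states per layer (Theorem 7).

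### 1.1 Related work

**Learning RDPs and automata.** State merging for offline RDPs is due to Cipollone et al. [10], and language metrics to Deb et al. [13, 14]. Murjani and Patel [22] study when distinguishability is positive at all. Streaming learners for probabilistic automata use frequent-item sketches [5] or CMS [7, 11] to summarize suffixes. These sketches approximate individual frequencies, and their size grows at least linearly with the inverse accuracy.

**Memory and samples.** The closest lower bound is that of Dagan and Shamir [12], who build on [9, 25]. For $K$ pairwise uncorrelated alternatives of bias $\rho\lesssim K^{-3}$, they show that the product of samples, memory and passes is $\widetilde\Omega(K/\rho^2)$. They also relax the condition on $\rho$ for correlations of fixed order. Example 1 is their correlation problem laid out in time. Other trade-offs are known for uniformity and closeness testing [16], planted structures [18], high-dimensional testing [27], and parities [24, 26]. These works treat particular problems or give sufficient conditions for hardness. To our knowledge, none determines the trade-off for an arbitrary set system, where the alternatives are correlated and the hard distribution must itself be found.

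**Factorization norms.** Combining a factorization with a random projection is a standard device in communication complexity [21]. Edmonds, Nikolov and Ullman [17] characterize non-interactive local privacy by an approximate factorization norm, and we borrow their plan of turning the dual into a hard instance. Andoni, Krauthgamer and Razenshteyn [4] relate sketching to embeddings for worst-case inputs. Our lower bound has to hold for independent samples and adaptive algorithms.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbb I$ for an indicator. Vector norms are Euclidean, $\|\cdot\|$ on matrices is the operator norm, and $\|\cdot\|_{\rm tr}$ is the trace norm. For a distribution $p$, we let $\langle f,g\rangle_p=\mathbb E_p[fg]$ and $\|f\|_p^2=\langle f,f\rangle_p$. The letters $c,C$ denote positive absolute constants that may change between statements.

### 2.1 Languages and factorizations

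Let $\mathcal E$ be a finite set of traces. Let $\mathcal X$ be a family of $K\ge2$ subsets of $\mathcal E$, called languages, at least one of which is neither empty nor all of $\mathcal E$. The *language metric* of [13] is
$$L_{\mathcal X}(p,p')=\max_{X\in\mathcal X}|p(X)-p'(X)|.$$
When $\mathcal E=\Gamma^\ell$ and $\mathcal X$ consists of the sets $y\Gamma^{\ell-t}$ with $t\in[\ell]$ and $y\in\Gamma^t$, this is the prefix distance $L^{\mathsf p}_\infty$.

**Definition 1.** The *factorization norm* $\gamma=\gamma(\mathcal X)$ is the least number for which there are vectors $u_X$ and $v_x$ with
$$\langle u_X,v_x\rangle=\mathbb I(x\in X),\qquad \|u_X\|\le\gamma,\qquad\|v_x\|\le1$$
for all $X\in\mathcal X$ and $x\in\mathcal E$.

This is the norm $\gamma_2$ of the membership matrix $M_{X,x}=\mathbb I(x\in X)$. Projecting onto the span of the $u_X$, we may take all vectors in $\mathbb R^K$. If each trace lies in at most $\Delta$ languages, then $u_X=\sqrt\Delta\,e_X$ and $v_x=M_{\cdot,x}/\sqrt\Delta$ form a factorization. Hence
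$$1\le\gamma^2\le\Delta\le K.\tag{1}$$
The overlap $\Delta$ can be far larger than $\gamma^2$. A nested chain of $K$ nonempty languages has $\Delta=K$, but decomposing it into dyadic intervals gives $\gamma=O(\log K)$.

We use the dual formula of Lee, Shraibman and Špalek [20]. With $\alpha$ and $p$ ranging over distributions on $\mathcal X$ and $\mathcal E$,
$$\gamma(\mathcal X)=\max_{\alpha,p}\big\|M[\alpha,p]\big\|_{\rm tr},\qquad M[\alpha,p]_{X,x}=\sqrt{\alpha_X\,p(x)}\;M_{X,x}.\tag{2}$$

### 2.2 Episodic regular decision processes

An episode has steps $t=0,\dots,H$. Each step consists of an action, an observation and a reward, taken from sets of sizes $A$, $O$ and $R$. We write $\Gamma$ for the set of possible steps. An RDP has $Q$ hidden states, arranged in layers $\mathcal Q_0=\{q_0\},\mathcal Q_1,\dots,\mathcal Q_{H+1}$. The laws of the observation and reward depend only on the current state $q$ and the action $a$. After observation $o$, the next state is $\tau(q,ao)$.

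The data are independent episodes from a *regular* behavior policy, meaning one that depends only on the state. Each $q\in\mathcal Q_t$ then determines a distribution $p_q$ over suffixes in $\Gamma^{H-t+1}$. The *occupancy* of a transition $(q,ao)$ is the probability that an episode uses it. We let $d_{\min}$ be the smallest positive occupancy, and $U$ the largest number of transitions of positive occupancy in one layer.

Given a language family for each layer, the minimal RDP is *$\mu$-distinguishable* if $L_{\mathcal X}(p_q,p_{q'})\ge\mu$ for any two distinct reachable states in a layer. Throughout, $0<\mu\le1/2$. To *identify* the RDP is to output its transitions of positive occupancy, up to renaming states.

## 3 State merging in bounded memory

The algorithm AdaCT-H [10] builds the automaton one layer at a time. It collects the suffixes that follow each candidate $(q,ao)$, and merges candidates whose suffixes pass a similarity test. We isolate that test and account for its memory.

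**Definition 2.** An *$(n,B,P)$-algorithm* reads $n$ items in the same order $P$ times, and retains $B\ge1$ bits between consecutive items. Its updates and its final output are arbitrary functions, which may depend on the position in the stream and on a free random string.

It is a *test for $(\mathcal X,\mu)$ with error $\delta$* if the following holds whenever the items are independent pairs from $p\otimes p'$. With probability at least $1-\delta$, it answers "same" if $p=p'$ and "distinct" if $L_{\mathcal X}(p,p')\ge\mu$. The default error is $1/3$.

Our upper bounds store their random seeds within the $B$ bits. The family and its factorization are treated as read-only.

In these terms, [13] gives two tests.[^1] Counting every language uses $K$ counters and $O(\mu^{-2}\log(K/\delta))$ samples. The CMS test for the prefix distance uses order $\mu^{-1}\log(|\Gamma|^H/\delta)$ counters, and its decision enumerates exponentially many prefixes.

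[^1]: The theorems of [13] display a dataset size linear in $1/\mu$. The lemmas behind them require order $\mu^{-2}$ suffixes per test, which is unavoidable by Theorem 2. We compare with those lemmas.

## 4 Sketching language metrics

### 4.1 Testing in a factorization

By Definition 1, the vector $\mathbb E_p v_x$ determines the probability of every language. We compress this vector with a random sign matrix $\Psi\in\{\pm1\}^{b\times K}$, as in the inner-product sketch of Alon et al. [2, 3]. A candidate state stores only the sum of $\Psi v_x$ over its suffixes. From $m$ suffixes $x_i$ of one candidate and $m$ suffixes $y_i$ of another, we form
$$Y_X=\frac1b\langle\Psi u_X,\Psi\hat v\rangle,\qquad \hat v=\frac1m\sum_{i=1}^m(v_{x_i}-v_{y_i}).\tag{3}$$

In general, $Y_X$ is not an accurate estimate of $p(X)-p'(X)$, and it does not need to be. Its error is proportional to $\|\hat v\|$, which is small when $p=p'$. When the states differ, a large error is no obstacle to rejecting. Appendix A gives the complete procedure.

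### 4.2 Analysis

All theorems are proved in Appendix B. The first applies to every family and every $\mu$.

**Theorem 1.** *For every $b\in[K]$ and $\delta\in(0,1/2)$, there is a one-pass test for $(\mathcal X,\mu)$ with error $\delta$ and*
$$n=O\!\left(\Big(1+\frac{\gamma^2}{b}\Big)\frac{\log(K/\delta)}{\mu^2}\right),\qquad B=O\!\left(b\,\log\frac K\delta\,\log\frac K\mu\right).$$

The converse also applies to every family, and it places no restriction on the form of the algorithm.

**Theorem 2.** *Suppose that*
$$\mu\ln\frac K\mu\le\frac{\gamma}{200K}.\tag{4}$$
*Then every $(n,B,P)$-algorithm that is a test for $(\mathcal X,\mu)$ satisfies*
$$n\ge \frac{c}{\mu^2}\Big(1+\frac{\gamma^2}{BP}\Big).$$
*This remains true if $p'$ is a suitable fixed distribution known to the test.*

**Corollary 3.** *Assume (4) and $B\ge C\ln^2(K/\mu)$. The least sample size $n^*(B)$ of a one-pass test with $B$ bits satisfies*
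$$\frac c{\mu^2}\Big(1+\frac{\gamma^2}{B}\Big)\le n^*(B)\le\frac{C\ln^3(K/\mu)}{\mu^2}\Big(1+\frac{\gamma^2}{B}\Big).$$

Thus, up to logarithmic factors, $\gamma^2$ is the memory needed to test at the unconstrained sample rate. Every factor saved below that is paid for in samples. Moreover, a one-pass linear sketch with $BP$ bits matches any $P$-pass algorithm with $B$ bits, again up to such factors.

Some condition like (4) is necessary, for the reason noted in [12]: when $\mu$ is large, storing the data is cheap. Consider the $K=2^\ell$ parity languages on $\{0,1\}^\ell$. Formula (2) with uniform weights and (1) give $\gamma=\Theta(\sqrt K)$. Storing $O(\ell/\mu^2)$ samples gives a test with $nB=O(\ell^3/\mu^4)$. So Theorem 2 fails once $\mu\gg\ell^{3/2}\gamma/K$, and (4) cannot be relaxed in general by more than a polylogarithmic factor.

The decision rule in Theorem 1 loops over $\mathcal X$. For the prefix distance, which has $\gamma^2\le\ell$ by (1), the sketch of [3] avoids this loop.

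**Proposition 4.** *The prefix distance on $\Gamma^\ell$ has a one-pass test with error $\delta$ and*
$$n=O\big(\mu^{-2}\log(\ell/\delta)\big),\qquad B=O\big(\ell\log(|\Gamma|/\mu)\log(\ell/\delta)\big).$$
*Each update and the final decision take time polynomial in $B$.*

Either test can replace the multisets in AdaCT-H.

**Theorem 5.** *Consider a $\mu$-distinguishable RDP. Let $n$ and $B$ bound, over all layers, the sample size and memory of the test in Theorem 1 or Proposition 4 with error $\delta/(2(QAO)^2)$. Given $N\ge2n/d_{\min}$ episodes, the learner of Appendix A identifies the RDP with probability at least $1-\delta$. It uses at most $H+1$ passes and $O\big(U(B+H\log(QAO))\big)$ bits.*

With fresh episodes for each layer, one pass over $(H+1)N$ episodes suffices. For the prefix distance, the learner runs in polynomial time, and its memory depends on $\mu$ only through $\log(1/\mu)$. Its order of samples per test is no larger than that of the CMS test.

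## 5 The cost of the language hierarchy

We recall the hierarchy of [13]. Write $\Gamma=\Gamma_1\times\dots\times\Gamma_F$, where the coordinates are the action, the observation features and the reward.

- The basic patterns $\mathcal G_1$ are the subsets of $\Gamma$ that fix the value of one coordinate. The set $\mathcal G_i$ adds to $\mathcal G_{i-1}$ all pairwise unions and intersections.
- The family $\mathcal X_{i,j,1}$ consists of the languages $\Gamma^\ell\cap S_1G_1\cdots S_{j'}G_{j'}S_{j'+1}$ with $j'\le j$. Here each $G_a\in\mathcal G_i$, and each gap $S_a$ is either $\Gamma^*$ or the empty string.
- The family $\mathcal X_{i,j,k}$ adds to $\mathcal X_{i,j,k-1}$ all pairwise unions and intersections.

The following quantity bounds the number of nontrivial basic patterns that one trace can display:
$$s=\sum_{f:\,|\Gamma_f|\ge2}\min(|\Gamma_f|,\ell).$$

**Theorem 6.** *Fix $i,j,k$, and suppose that $\kappa:=j2^{k-1}\le\ell$. Constants below may depend on $i,j,k$, and in (b) on the bound on $|\Gamma_f|$.*

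*(a) $\gamma(\mathcal X_{1,j,k})^2=\Theta(s^{\kappa})$.*

*(b) If $2\le|\Gamma_f|=O(1)$ for all $f$, then $\gamma(\mathcal X_{i,j,k})^2=\Theta(F^{\kappa2^{i-1}})=\Theta(|\mathcal X_{i,j,k}|)$.*

*In both cases, the conclusion of Theorem 2 holds whenever $\mu\ln(\gamma/\mu)\le c/\gamma$.*

The two cases behave differently. In (a), sketching removes the polynomial dependence on alphabet sizes beyond the horizon, so it helps when observations take many values. In (b), which covers binary features, one counter per language is already optimal at the unconstrained sample rate, up to logarithmic factors. There the two techniques of [13] cannot usefully be combined by any method.

The obstruction also applies to complete learners on very small RDPs. Add an initial and a terminating step to Example 1, so that $H=jw+1$, and use the uniform behavior policy.

**Theorem 7.** *Let $\epsilon=2^j\mu$, and suppose that $\mu\ln(H/\mu)\le H^{-j/2}/(8j2^j)$. The RDPs of Example 1 have at most two states per layer, satisfy $d_{\min}\ge1/16$, and are $\mu$-distinguishable for $\mathcal X_{1,j,1}$. Any $(N,B,P)$-algorithm that reads episodes and identifies each of them with probability at least $2/3$ satisfies*
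$$NBP\ge c_j\,H^j/\mu^2,$$
*where $c_j>0$ depends only on $j$.*

On these instances $U\le8$, and Theorem 5 with $b=H$ attains $NBP=\widetilde O(H^{j+1}/\mu^2)$. The two bounds for the complete learner therefore differ, up to logarithms, by the number of passes it makes.

## 6 Conclusion

For small distinguishability, the factorization norm determines the memory cost of every language metric. This norm is small for prefixes and for nested languages, and it is essentially maximal for patterns over binary features.

The characterization has three limits. It hides powers of $\log(K/\mu)$, so it is most informative when $\gamma^2$ is much larger than these. Above the threshold (4), our upper bounds remain valid but need not be tight. Finally, we do not know whether $P$ passes with $B$ bits can always match one pass with $BP$ bits.

## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.

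[2] N. Alon, P. Gibbons, Y. Matias and M. Szegedy. Tracking join and self-join sizes in limited storage. *JCSS*, 2002.

[3] N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[4] A. Andoni, R. Krauthgamer and I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.

[5] B. Balle, J. Castro and R. Gavaldà. Adaptively learning probabilistic deterministic automata from data streams. *Machine Learning*, 2014.

[6] L. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[7] R. Baumgartner and S. Verwer. PAC learning PDFA from data streams. arXiv:2604.02244.

[8] R. Brafman and G. De Giacomo. Regular decision processes: a model for non-Markovian domains. *IJCAI*, 2019.

[9] M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

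[10] R. Cipollone, A. Jonsson, A. Ronca and M. S. Talebi. Provably efficient offline reinforcement learning in regular decision processes. *NeurIPS*, 2023.

[11] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.

[12] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

[13] A. Deb, R. Cipollone, A. Jonsson, A. Ronca and M. S. Talebi. Tractable offline learning of regular decision processes. arXiv:2409.02747.

[14] A. Deb, R. Cipollone, A. Jonsson, A. Ronca and M. S. Talebi. Offline RL in regular decision processes: sample efficiency via language metrics. *ICLR*, 2025.

[15] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*, 2009.

[16] I. Diakonikolas, T. Gouleakis, D. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.

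[17] A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[18] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[19] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[20] T. Lee, A. Shraibman and R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.

[21] N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Struct. Algorithms*, 2009.

[22] K. Murjani and N. Patel. Exact distinguishability in non-Markovian decision processes. arXiv:2610.01527.

[23] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[24] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

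[25] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

[26] *An optimal memory lower bound for learning parity with noise*. arXiv:2612.49123.

[27] *Memory-sample tradeoffs in high-dimensional statistics*. arXiv:2612.42591.

## A Pseudocode

Set $m=\lceil2^{18}(1+\gamma^2/b)/\mu^2\rceil$, $J=\lceil C\ln(K/\delta)\rceil$ and $n=Jm$. Draw independent sign matrices $\Psi_1,\dots,\Psi_J$, each with 8-wise independent uniform entries. All candidates in a layer share them.

**Sketch** (a stream of $n$ suffixes).

1. Split the stream into $J$ blocks of $m$ suffixes.
2. For each suffix $x$ in block $h$, round the coordinates of $\Psi_hv_x$ to the nearest multiples of $\mu/(16K)$. Add the result to the $h$-th stored vector.

**TestDistinct** (two sketches).

1. For each $X$ and $h$, compute (3) from the two $h$-th stored vectors. Block $h$ *votes for $X$* if the absolute value is at least $3\mu/16$.
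2. Answer "distinct" if some $X$ receives at least $J/500$ votes.

**Learner.** For each layer $t=0,\dots,H$:

1. Make one pass over the data. Run each episode through the automaton built so far, to find its candidate $(q,ao)$ at step $t$.
2. Sketch the first $n$ suffixes of each candidate that occurs.
3. Process the candidates in turn. Merge each with a previously promoted candidate from which it is not distinct, and promote it to a new state if there is none.
4. Record the transitions and discard the sketches.

At $t=H$ the suffixes are empty, and all candidates are merged.

## B Proof of theorems

### B.1 Upper bounds

**Lemma 8.** *Let $\Psi\in\{\pm1\}^{b\times K}$ have 8-wise independent uniform entries, and let $Y=\langle\Psi u,\Psi v\rangle/b$ for fixed vectors $u,v$. Then*
$$\mathbb EY^2\le\langle u,v\rangle^2+\frac{2\|u\|^2\|v\|^2}{b},\qquad \mathbb P\Big(|Y|\ge\tfrac12|\langle u,v\rangle|\Big)\ge\frac1{144}.$$

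*Proof.* The first four moments of $Y$ are the same as for fully independent signs. For one row $\psi$, the product $\langle\psi,u\rangle\langle\psi,v\rangle$ has mean $\langle u,v\rangle$ and second moment
$$\|u\|^2\|v\|^2+2\langle u,v\rangle^2-2\sum_i u_i^2v_i^2.$$
Its variance is therefore at most $2\|u\|^2\|v\|^2$. Averaging over the rows gives the first claim.

Since $Y$ has degree two in the signs, Bonami's lemma [23] gives $\mathbb EY^4\le81(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $Y^2\ge\mathbb EY^2/4$ with probability at least $(3/4)^2/81=1/144$. Finally, $\mathbb EY^2\ge\langle u,v\rangle^2$. ∎

*Proof of Theorem 1.* Each coordinate of $\Psi u_X$ has absolute value at most $\sqrt K\gamma\le K$. Rounding thus changes (3) by at most $\mu/16$. So a block votes for $X$ whenever $|Y_X|\ge\mu/4$, and only if $|Y_X|\ge\mu/8$. Note also that $\langle u_X,\hat v\rangle$ is the difference of two empirical frequencies. It has mean $p(X)-p'(X)$ and variance at most $1/(2m)$.

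If $p=p'$, then $\mathbb E\|\hat v\|^2\le2/m$. Lemma 8 gives
$$\mathbb EY_X^2\le\frac1{2m}+\frac{4\gamma^2}{bm}\le\frac{\mu^2}{2^{16}}.$$
By Markov's inequality, a block votes for $X$ with probability at most $1/1024$.

If $|p(X)-p'(X)|\ge\mu$, Chebyshev's inequality gives $|\langle u_X,\hat v\rangle|\ge\mu/2$ with probability at least $1/2$. Applying Lemma 8 conditionally on the samples, a block votes for $X$ with probability at least $1/288$.

The blocks are independent, and $1/1024<1/500<1/288$. Hoeffding's inequality and a union bound over $\mathcal X$ give error at most $\delta$ when the constant in $J$ is large enough.

The coordinates of $\Psi v_x$ are bounded by $\sqrt K$, and $m=O(K/\mu^2)$. Each of the $2Jb$ counters therefore takes $O(\log(K/\mu))$ bits. Each matrix has a seed of $O(\log K)$ bits. ∎

*Proof of Proposition 4.* Use $J=\lceil C\ln(\ell/\delta)\rceil$ blocks of $m=\lceil1024/\mu^2\rceil$ samples. For each block, draw a 4-wise independent sign function $\psi$ on the set of all prefixes. It has a seed of $O(\ell\log|\Gamma|)$ bits and can be evaluated in polynomial time. For each length $t\in[\ell]$, store the sum of $\psi$ over the length-$t$ prefixes in the block.

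The difference of the two averages is $Y_t=\langle\psi,\hat v_t\rangle$, where $\hat v_t$ is the difference of the empirical distributions on $\Gamma^t$. A block votes for $t$ if $|Y_t|\ge\mu/4$. We answer "distinct" if some length receives at least $J/16$ votes.

Given the samples, $\mathbb EY_t^2=\|\hat v_t\|^2$ and $\mathbb EY_t^4\le3\|\hat v_t\|^4$. If $p=p'$, then $\mathbb EY_t^2\le2/m$, so a vote has probability at most $1/32$. If the probabilities of some prefix of length $t$ differ by at least $\mu$, then $\|\hat v_t\|\ge\mu/2$ with probability at least $1/2$. By Paley–Zygmund, a vote then has probability at least $\frac12\cdot\frac3{16}=\frac3{32}$. Hoeffding's inequality and a union bound over $t$ finish the proof. The memory consists of the $J$ seeds and $2J\ell$ counters of $O(\log(1/\mu))$ bits. ∎

*Proof of Theorem 5.* Let $\delta'=\delta/(2(QAO)^2)$. Both tests have $n\ge4\ln(1/\delta')$. We define a good event in terms of the true automaton, so that reusing the data across passes creates no dependence problem.

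A transition of positive occupancy is used by at least $2n$ episodes in expectation. By Chernoff's bound, it is used by fewer than $n$ with probability at most $e^{-n/4}\le\delta'$.

Now fix two such transitions in one layer, and condition on all episode prefixes up to and including that step. By regularity, the suffixes following the two transitions are independent, with the laws of their target states. If each transition occurs at least $n$ times, the test on their first $n$ suffixes errs with probability at most $\delta'$.

There are at most $QAO$ transitions and $(QAO)^2/2$ pairs. So with probability at least $1-\delta$, all counts are sufficient and all these tests are correct. On this event, induction on $t$ shows that the learner's candidates are the true transitions, and that it merges exactly those with the same target. It stores at most $U$ sketches and $(H+1)U$ transitions. ∎

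### B.2 A lower bound for correlated alternatives

The next lemma replaces the uncorrelatedness assumed in [12] by a spectral bound. Grouping samples into blocks follows [12], and reducing to one block at a time follows the approach of [9]. Controlling conditional means by exponential moments is as in [6]. The martingale estimates are of the kind found in [1, 15].

**Lemma 9.** *Let $p_0$ be a distribution on $\mathcal E$, and let $\nu$ be a distribution on a set $\mathcal Z$ of size at most $K$, where $K\ge2$. Let $\lambda>0$, $0<\sigma\le1$ and $\Lambda=\ln(2K/\sigma)$. Suppose that the functions $g_z$ have mean zero under $p_0$ and satisfy:*

*(i) $\sum_z\nu_z\langle g_z,f\rangle_{p_0}^2\le\lambda\|f\|_{p_0}^2$ for all $f$;*

*(ii) $\|g_z\|_{p_0}\le\sigma$ for all $z$, and $\sum_z\nu_zg_z(x)^2\le\sigma^2$ for all $x$;*

*(iii) $|g_z(x)|\le1/(8\Lambda)$ for all $z,x$.*

*Suppose that an $(n,B,P)$-algorithm, given independent samples, accepts with probability at most $1/3$ under $p_0$ and at least $2/3$ under every $p_z=(1+g_z)p_0$. Then*
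$$nBP\ge\frac{c}{\lambda+\sigma^4\Lambda^2}.$$

*Proof.* Note that $\Lambda>1$. Put $\theta=8\Lambda$ and $m=\lfloor1/(16\theta\sigma^2)\rfloor$. If $n\ge\sigma^{-4}$, the claim is immediate. If $m=0$, then $\sigma^2\Lambda>1/128$, and the claim follows from $nBP\ge1$. So assume that
$$n<\sigma^{-4},\qquad m\ge\frac1{256\Lambda\sigma^2}.$$
Since $\mathrm{KL}(p_z\|p_0)\le\sigma^2$, Pinsker's inequality gives $n\ge2/(9\sigma^2)\ge m$. Divide the stream into $T=\lceil n/m\rceil$ blocks of size $m$, padding the last with ignored samples. Then $T\le2n/m$ and $T<\sigma^{-4}$. Below, $\mathbb P_0$ and $\mathbb E_0$ refer to samples from $p_0$.

**Step 1: transcripts.** Fix the random string so that the gap in acceptance probability, averaged over $z\sim\nu$, is at least $1/3$. Let $\Pi$ list the memory contents at the end of every block in every pass. It takes at most $2^{TBP}$ values, and it determines the output.

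The event $\Pi=\pi$ says that each block maps each of its recorded incoming states to the recorded outgoing state. It is therefore a product set $\mathcal A_1(\pi)\times\dots\times\mathcal A_T(\pi)$. In particular, under $\mathbb P_0$ the blocks are independent given $\Pi$.

**Step 2: stopping the likelihood ratios.** Within a block $x_1,\dots,x_m$, define $L_{z,0}=1$ and
$$L_{z,t}=L_{z,t-1}+\omega_{z,t}\,g_z(x_t),\qquad \omega_{z,t}=L_{z,t-1}\,\mathbb I(L_{z,t-1}\le2).$$
Under $\mathbb P_0$, this is a martingale of mean one with values in $[0,3]$. It equals the true likelihood ratio $\prod_{t'\le t}(1+g_z(x_{t'}))$ as long as that ratio has not exceeded $2$.

By (iii), $|\theta g_z|\le1$, so $\mathbb E_0(1+g_z)^\theta\le\mathbb E_0e^{\theta g_z}\le1+\theta^2\sigma^2$. By Doob's inequality, the true ratio exceeds $2$ at some time in the block with $\mathbb P_0$-probability at most
$$2^{-\theta}e^{m\theta^2\sigma^2}\le e^{-\theta(\ln2-1/16)}\le e^{-4\Lambda}\le\sigma^4/256.$$
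Hence the block law with density $L_{z,m}$ is within total variation $3\sigma^4/256$ of $p_z^{\otimes m}$.

Write $L_z^i$ for the final value in block $i$, and let $\widetilde{\mathbb P}_z$ have density $\prod_iL_z^i$ with respect to $\mathbb P_0$. It is within total variation $3/256$ of the true law under $p_z$. Let $\mathrm{TV}_z$ be the total variation distance between the laws of $\Pi$ under $\widetilde{\mathbb P}_z$ and $\mathbb P_0$. Then
$$\sum_z\nu_z\mathrm{TV}_z\ge\frac13-\frac3{256}>\frac14.\tag{5}$$

**Step 3: summing over blocks.** Let $\xi_{z,i}=\mathbb E_0[L_z^i\mid\Pi]-1$. By conditional independence, the likelihood ratio of $\Pi$ is $\prod_i(1+\xi_{z,i})$. For $i\ne i'$, the same property gives
$$\mathbb E_0(1+\xi_{z,i})(1+\xi_{z,i'})=\mathbb E_0L_z^iL_z^{i'}=1.$$
The variables $\xi_{z,i}$ have mean zero, so they are orthogonal.

For any numbers $\xi_i\ge-1$,
$$\Big(1-\prod_i(1+\xi_i)\Big)_+\le\Big|\sum_i\xi_i\Big|+4\sum_i\xi_i^2.$$
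This is trivial if $\sum_i\xi_i^2>1/4$. Otherwise all $|\xi_i|\le1/2$, and it follows from $\ln(1+\xi_i)\ge\xi_i-\xi_i^2$ and $e^y\ge1+y$.

Taking expectations gives $\mathrm{TV}_z\le\sqrt{V_z}+4V_z$, where $V_z=\sum_i\mathbb E_0\xi_{z,i}^2$. With $V=\sum_z\nu_zV_z$, inequality (5) and Jensen's inequality yield $\sqrt V+4V>1/4$. Hence
$$V\ge1/64.\tag{6}$$

**Step 4: the contribution of one block.** Define $\Phi_i=(\sqrt{\nu_z}(L_z^i-1))_{z\in\mathcal Z}$, so that
$$V=\sum_i\mathbb E_0\big\|\mathbb E_0[\Phi_i\mid\Pi]\big\|^2.$$
The vector $\Phi_i$ is a sum of $m$ martingale differences $d_t=(\sqrt{\nu_z}\,\omega_{z,t}\,g_z(x_t))_z$. The weights $\omega_{z,t}\in[0,2]$ are determined by the earlier samples.

Condition (i) bounds the norm of the map $f\mapsto(\sqrt{\nu_z}\langle g_z,f\rangle_{p_0})_z$ by $\sqrt\lambda$, and hence also the norm of its adjoint. Together with (ii), this gives
$$\|d_t\|^2\le4\sigma^2,\qquad \mathbb E_0[d_td_t^\top\mid x_1,\dots,x_{t-1}]\preceq4\lambda I.\tag{7}$$

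Let $W_i=\sum_td_td_t^\top$. For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Indeed, the logarithm of the right side divided by the left vanishes at $0$. Its derivative is $y(1+y/2+y^2/2)/(1+y+y^2/2)$, which has the sign of $y$. Applying this inequality to $y=\langle a,d_t\rangle$ for each $t$ in turn, we obtain for every vector $a$
$$\mathbb E_0\exp\Big(\langle a,\Phi_i\rangle-\tfrac12a^\top W_ia\Big)\le e^{2m\lambda\|a\|^2}.$$

Given $\Pi=\pi$, block $i$ has law $p_0^{\otimes m}$ conditioned on $\mathcal A_i(\pi)$. Set
$$D_i=-\ln p_0^{\otimes m}(\mathcal A_i(\pi)),\qquad \phi=\mathbb E_0[\Phi_i\mid\pi],\qquad \rho=\mathbb E_0[\|W_i\|\mid\pi].$$
Conditioning increases the expectation of a nonnegative variable by a factor of at most $e^{D_i}$. Jensen's inequality therefore gives
$$\langle a,\phi\rangle-\tfrac12\rho\|a\|^2\le D_i+2m\lambda\|a\|^2.$$
Choosing $a=\phi/(\rho+4m\lambda)$ yields $\|\phi\|^2\le2D_i(\rho+4m\lambda)$.

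Since the event $\Pi=\pi$ is a product set, $D:=\sum_iD_i=-\ln\mathbb P_0(\Pi=\pi)$. Let $W^*=\max_i\|W_i\|$. Summing over blocks and applying Cauchy–Schwarz,
$$V\le2\,\mathbb E_0\big[D\,(W^*+4m\lambda)\big]\le2\sqrt{\mathbb E_0D^2}\,\Big(\sqrt{\mathbb E_0(W^*)^2}+4m\lambda\Big).\tag{8}$$

**Step 5: two second moments.** Every $Y\ge0$ satisfies $\sqrt{\mathbb EY^2}\le1+\ln\mathbb Ee^Y$. This follows by applying the concavity of $\ln^2$ on $[e,\infty)$ to $e^{Y+1}$. Since $\mathbb E_0e^D$ is the number of possible transcripts,
$$\sqrt{\mathbb E_0D^2}\le2TBP.$$

Put $\eta=4\sigma^2$. By (7), $\exp(d_td_t^\top/\eta)\preceq I+2d_td_t^\top/\eta$. Now use the Golden–Thompson inequality, $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ for symmetric matrices, once for each $t$. Together with (7), it gives
$$\mathbb E_0\operatorname{tr}e^{W_i/\eta}\le K(1+8\lambda/\eta)^m.$$
Thus $\mathbb E_0e^{W^*/\eta}\le TKe^{8m\lambda/\eta}$. As $1+\ln(TK)\le5\Lambda$, we obtain
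$$\sqrt{\mathbb E_0(W^*)^2}\le20\sigma^2\Lambda+8m\lambda.$$

Substituting both moments into (8), and using $T\le2n/m$ and the lower bound on $m$,
$$V\le4TBP\,(20\sigma^2\Lambda+12m\lambda)\le8nBP\,(12\lambda+5120\,\sigma^4\Lambda^2).$$
Comparing with (6) proves the lemma. ∎

### B.3 A hard instance for every family

We use the Kiefer–Wolfowitz theorem [19] in the following form. For any $d$-dimensional space of real functions on a finite set, there is a distribution $p^\circ$ such that $\max_xf(x)^2\le d\,\|f\|_{p^\circ}^2$ for all $f$ in the space.

**Lemma 10.** *Suppose that $\gamma\ge4$. There are a distribution $p_0$, a distribution $\nu$ on a subfamily $\mathcal Z\subseteq\mathcal X$, and functions $g_X$ for $X\in\mathcal Z$, with the following properties. Each $g_X$ has mean zero under $p_0$, and*
$$\langle g_X,\mathbb I_X\rangle_{p_0}=\mu,\qquad |g_X|\le24K\mu/\gamma.$$
*Conditions (i) and (ii) of Lemma 9 hold with $\lambda=64\mu^2/\gamma^2$ and $\sigma=14\sqrt K\mu/\gamma$.*

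*Proof.* Let $(\alpha,p^*)$ attain (2). Let $\mathcal F$ be the span of the constants and the indicators $\mathbb I_X$, and let $p^\circ$ be its Kiefer–Wolfowitz distribution. Define
$$\beta_X=\frac{\alpha_X}2+\frac1{2K},\qquad p_0=\frac{p^*+p^\circ}2.$$
Since $2(K+1)\le3K$,
$$\max_xf(x)^2\le3K\|f\|_{p_0}^2\qquad\text{for all }f\in\mathcal F.\tag{9}$$

The matrix $M[\alpha,p^*]$ is obtained from $M[\beta,p_0]$ by multiplying on each side by a diagonal matrix of norm at most $\sqrt2$. Hence $\|M[\beta,p_0]\|_{\rm tr}\ge\gamma/2$. Replacing $M_{X,x}$ by $M_{X,x}-p_0(X)$ subtracts from this weighted matrix a rank-one matrix of trace norm at most $1$. Therefore, if we set
$$h(x)=\big(\sqrt{\beta_X}\,(\mathbb I(x\in X)-p_0(X))\big)_{X\in\mathcal X},\qquad\Sigma=\mathbb E_{p_0}hh^\top,$$
then $\operatorname{tr}\Sigma^{1/2}\ge\gamma/2-1\ge\gamma/4$.

Let $\varphi(x)=\Sigma^{-1/2}h(x)$, using the pseudoinverse, and let $f_X=\varphi_X/\sqrt{\beta_X}$. These functions have mean zero, and $\mathbb E_{p_0}\varphi\varphi^\top\preceq I$. For each unit vector $a$, the function $\langle a,\varphi\rangle$ thus has $p_0$-norm at most $1$, and it lies in $\mathcal F$. Cauchy–Schwarz and (9) give, for all $f$ and $x$,
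$$\sum_X\beta_X\langle f_X,f\rangle_{p_0}^2\le\|f\|_{p_0}^2,\qquad\sum_X\beta_Xf_X(x)^2\le3K.\tag{10}$$
Since $\beta_X\ge1/(2K)$, we also have
$$\|f_X\|_{p_0}^2\le2K,\qquad|f_X(x)|\le3K.\tag{11}$$

Put $a_X=\langle f_X,\mathbb I_X\rangle_{p_0}$. Because $f_X$ has mean zero,
$$\sum_X\beta_Xa_X=\mathbb E_{p_0}\langle\varphi,h\rangle=\operatorname{tr}\Sigma^{1/2}\ge\gamma/4.$$
Let $\mathcal Z=\{X:a_X\ge\gamma/8\}$. Then $\sum_{X\in\mathcal Z}\beta_Xa_X\ge\gamma/8$. By Cauchy–Schwarz, $\zeta:=\sum_{X\in\mathcal Z}\beta_Xa_X^2\ge\gamma^2/64$. Finally, for $X\in\mathcal Z$, define
$$\nu_X=\beta_Xa_X^2/\zeta,\qquad g_X=\mu f_X/a_X.$$

Clearly $\langle g_X,\mathbb I_X\rangle_{p_0}=\mu$. The factors $a_X^2$ cancel in the $\nu$-weighted sums. So (10) gives (i) with constant $\mu^2/\zeta\le64\mu^2/\gamma^2$, and it gives $\sum_X\nu_Xg_X(x)^2\le192K\mu^2/\gamma^2\le\sigma^2$. From (11) and $a_X\ge\gamma/8$, we get $\|g_X\|_{p_0}^2\le128K\mu^2/\gamma^2\le\sigma^2$ and $|g_X|\le24K\mu/\gamma$. ∎

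*Proof of Theorem 2.* Choose a language $X$ and traces $x\in X$, $x'\notin X$. Let $p'$ be uniform on $\{x,x'\}$, and let $p$ give these traces masses $1/2\pm\mu$. Then $L_{\mathcal X}(p,p')\ge\mu$ and $\mathrm{KL}(p\|p')\le4\mu^2$. Pinsker's inequality gives $n\ge1/(18\mu^2)$. This proves the theorem when $\gamma<4$.

Suppose that $\gamma\ge4$, and take the instance of Lemma 10. Since $\gamma\le\sqrt K$, we have $\sigma\ge14\mu$, and so $\Lambda\le\ln(K/\mu)$. Condition (4) now gives
$$\sigma\le1,\qquad|g_X|\,\Lambda\le\frac{24}{200}<\frac18,\qquad\sigma^4\Lambda^2=14^4\,\frac{\mu^2}{\gamma^2}\Big(\frac{K\mu\Lambda}{\gamma}\Big)^2\le\frac{\mu^2}{\gamma^2}.$$
Each $p_X=(1+g_X)p_0$ is a distribution with $p_X(X)-p_0(X)=\mu$. Fix $p'=p_0$, and generate its samples from the random string. A test for $(\mathcal X,\mu)$ then distinguishes $p_0$ from every $p_X$. Lemma 9 yields $nBP\ge c\gamma^2/\mu^2$.

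The same instance forces $n\ge c/\mu^2$ whenever $\gamma^2\ge BP$. Otherwise the two-point instance above already proves the claimed bound. In either case a single known $p'$ suffices. ∎

*Proof of Corollary 3.* The lower bound is Theorem 2. Put $L=\ln(K/\mu)$. At error $1/3$, the test of Theorem 1 uses at most $C_1bL^2$ bits for an absolute constant $C_1$. Choose $b=\min\{K,\lfloor B/(C_1L^2)\rfloor\}$. Then $\gamma^2/b\le1+2C_1L^2\gamma^2/B$, which gives the upper bound. ∎

### B.4 The hierarchy and the flag corridor

*Proof of Theorem 6.* **Upper bounds.** The steps of one trace belong to at most $s+1$ distinct basic patterns. The extra pattern is $\Gamma$ itself, which arises from coordinates with a single value. A trace thus lies in at most $2^{j+2}(s+1)^j$ languages of $\mathcal X_{1,j,1}$. By (1), $\gamma(\mathcal X_{1,j,1})^2=O(s^j)$.

The norm $\gamma_2$ is subadditive, and it is unchanged by duplicating rows or adding zero rows. It is also submultiplicative under entrywise products, as one sees by tensoring factorizations. We have
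$$\mathbb I_{X\cap X'}=\mathbb I_X\mathbb I_{X'},\qquad \mathbb I_{X\cup X'}=\mathbb I_X+\mathbb I_{X'}-\mathbb I_X\mathbb I_{X'}.$$
So one round of unions and intersections raises $\gamma$ to at most $2\gamma+2\gamma^2\le4\gamma^2$. Applying this $k-1$ times proves the upper bound in (a).

In (b), counting gives $|\mathcal G_i|=O(F^{2^{i-1}})$ and $|\mathcal X_{i,j,k}|=O(|\mathcal G_i|^\kappa)$. The upper bound follows from (1).

**Lower bounds.** Let $M_w$ be the $w\times2^w$ matrix recording which elements of $[w]$ belong to which subsets. With uniform weights, its weighted Gram matrix is $(I+\mathbf 1\mathbf 1^\top)/(4w)$. Its weighted trace norm is therefore at least $\sqrt w/2$. Trace norms multiply under tensor products. By (2), any family whose membership matrix contains $M_w^{\otimes r}$ has
$$\gamma\ge2^{-r}w^{r/2}.\tag{12}$$

For (a), put $\ell'=\lfloor\ell/\kappa\rfloor$. In each coordinate $f$, fix a default value and choose $\min(|\Gamma_f|-1,\ell')$ other values, called *marks*. We identify each mark with its basic pattern. There are at least $s/(2\kappa)$ marks, so we can form $\kappa$ disjoint groups of size $w=\lfloor s/(2\kappa^2)\rfloor$.

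Given a subset $I_a$ of each group $a$, build a trace whose $a$-th segment of length $\ell'$ displays exactly the marks in $I_a$. All its other entries are defaults. This is possible because no coordinate has more than $\ell'$ marks.

Given one mark $G_a$ from each group, split $G_1,\dots,G_\kappa$ into $2^{k-1}$ consecutive lists of length $j$. Each list defines a pattern with all gaps equal to $\Gamma^*$. The intersection of these patterns belongs to $\mathcal X_{1,j,k}$. It contains the trace exactly when $G_a\in I_a$ for every $a$. This exhibits $M_w^{\otimes r}$ with $r=\kappa$.

For (b), choose one mark per coordinate. Form $r=\kappa2^{i-1}$ disjoint groups of size $w=\lfloor F/r\rfloor$, and assign $2^{i-1}$ groups to each of the first $\kappa$ steps. Each of these steps can display arbitrary subsets of its own groups. Let $G_a\in\mathcal G_i$ be the intersection of one mark from each group assigned to step $a$. The same construction of languages exhibits $M_w^{\otimes r}$.

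If $w\ge2$, inequality (12) gives the claimed lower bounds on $\gamma$. If $w<2$, they follow from $\gamma\ge1$.

**The range of $\mu$.** If $w<2$, then $\gamma=O(1)$, and the two-point instance in the proof of Theorem 2 suffices. Otherwise, the languages just constructed form a subfamily of size $K'=w^r=\Theta(\gamma^2)$ and norm $\gamma'=\Theta(\gamma)$. For this subfamily, (4) holds when $\mu\ln(\gamma/\mu)\le c/\gamma$. A test for the whole family is also a test for the subfamily, so Theorem 2 applies. ∎

*Proof of Theorem 7.* The hypothesis gives $\epsilon\le1/2$. The minimal automaton of $\mathbf R_0$ has one state per layer. That of $\mathbf R_z$ has two states in each layer $t$ with $z_1<t\le z_j$, and one state elsewhere. The two states record the product of the hidden signs seen so far, and each has probability $1/2$. Every possible action has probability at least $1/2$, and every possible observation has probability at least $1/4$. Hence $d_{\min}\ge1/16$.

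In a layer with two states, let $z_a$ be the first hidden cell still to come. Consider the language of suffixes containing the observations $z_a,\dots,z_j$ in this order. It belongs to $\mathcal X_{1,j,1}$, and its probabilities from the two states are $2^{-(j-a+1)}(1\pm\epsilon)$. These differ by at least $2^{-j}\epsilon=\mu$.

Let $p_0$ be the episode law of $\mathbf R_0$. The episode law of $\mathbf R_z$ is $(1+g_z)p_0$, where $g_z=\epsilon\chi_{z_1}\cdots\chi_{z_j}$. These $K=w^j$ functions have mean zero and are orthogonal. With $\nu$ uniform, conditions (i) and (ii) of Lemma 9 hold with $\lambda=\epsilon^2/K$ and $\sigma=\epsilon$.

Moreover, $\Lambda\le j\ln(H/\mu)$, so the hypothesis gives $\epsilon\Lambda\le K^{-1/2}/8$. This implies both (iii) and $\sigma^4\Lambda^2\le\lambda$.

A learner distinguishes $\mathbf R_0$ from every $\mathbf R_z$ by checking whether its output has a layer with two states. Since $w\ge H/(2j)$, Lemma 9 gives
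$$NBP\ge\frac{c\,w^j}{4^j\mu^2}\ge\frac{c}{(8j)^j}\cdot\frac{H^j}{\mu^2}.\qquad∎$$
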